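# Under Amplitude Uncertainty, the Largest Gain of I.I.D. Matrices over the Gaussian Measurement Rate-MSE Tradeoff Is of Order log min{k, log SNR}

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blasco-Serrano, Zachariah, Sundman, Thobaben, and Skoglund obtained an achievable tradeoff between the measurement rate $m/\log n$ and the mean square error (MSE) for Gaussian matrices and fixed sparsity $k$. We determine, up to constants, how much another distribution of the matrix entries can improve it. The entries are independent and identically distributed within each row, and the designer knows every non-zero magnitude up to a factor $1+\epsilon$, with $0<\epsilon\le1$. First, we prove a converse that holds for all such distributions and all estimators. Up to a factor $(1+\epsilon)^3$ in MSE, the rate can be reduced by at most a factor $C_\epsilon\log\min\{k,\log P\}$, where $P$ bounds the total signal-to-noise ratio and $C_\epsilon$ depends only on $\epsilon$. Second, we construct signals and an i.i.d. ensemble that attain this order. The converse does not cover arbitrary deterministic matrices.

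**Keywords**—Compressive sensing, partial support recovery, MSE, converse, non-Gaussian ensembles.

## I. INTRODUCTION

Suppose that a $k$-sparse vector $x\in\mathbb R^n$ is observed through $m$ noisy linear measurements, and that $k$ and the non-zero values stay fixed as $n$ grows. Jin, Kim, and Rao [2] found the smallest ratio $m/\log_2 n$ that permits complete support recovery. Gaussian matrices attain it, and no matrix with the same power does better.

Blasco-Serrano et al. [1] showed that far fewer measurements may suffice if the weak entries are left undetected. This gives a staircase of achievable rate-MSE pairs. No converse is given in [1], and the converse in [2] does not extend to a matching one. The undetected entries act as noise whose distribution is set by the matrix. Gaussian entries make a good signal, but they also make harmful noise. It is therefore unclear whether they remain nearly optimal.

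### A. Contributions and Outline

We answer this question for ensembles whose entries are independent and identically distributed within each row. Their distribution may be tailored to the signal, but the design must tolerate a relative error $\epsilon$ in the amplitudes (Section II).

Our main result is a lower bound on the measurement rate of every such ensemble (Section III-A). It holds for every amplitude profile and every finite signal-to-noise ratio (SNR). We then construct an ensemble that attains the bound up to a constant (Section III-B). Together, these results give the order of the largest possible gain, jointly in the sparsity and the SNR (Section III-C).

### B. Relation to Previous Work

Regarding the results:

- Necessary conditions for non-Gaussian matrices appear in [2], [3] for complete recovery, and in [4] for approximate recovery at linear sparsity. Information-density bounds for partial recovery are developed in [5]. We are not aware of an earlier bound that matches the tradeoff of [1] within a logarithmic factor, uniformly over entry distributions and amplitude profiles.
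- For a *given* random code ensemble, the optimal rates of an interference network are known [6]. Lemma 1 is a strong-converse MSE version of that principle, in the spirit of [5], [7]. Our task is to optimize over the ensemble.
- Partial decoding of interference goes back to [8], and layered discrete inputs are studied in [9]. Chan, Wang, and Jafar [10] use a hierarchical network to show that transmitter cooperation gains $\Theta(\log K)$ in generalized degrees of freedom over treating interference as noise, in a certain regime. Our construction draws on these ideas. Here, however, all senders share one codebook, they do not cooperate, and the baseline includes optimal joint decoding.

Regarding the methodology:

- Lemma 2 is an entropy form of the Marstrand–Kaufman projection argument [11]. It is close to the aligned image set bounds of Davoodi and Jafar [12].
- The main new steps are a dyadic recursion for the entropy of the undetected entries and a treatment of very long tails that makes the bound uniform in $k$.

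## II. PRELIMINARIES

*Notation:* We write $[k]=\{1,\dots,k\}$, and $w_{\mathcal U}$ for the subvector indexed by $\mathcal U$. Differential entropy $h$ is in nats. The letter $C$ denotes a positive constant that depends only on $\epsilon$ and may change between occurrences.

### A. System Model and Motivation

Let $w\in\mathbb R^k$ have non-zero entries, and let $\mathbf s=(s_1,\dots,s_k)$ be distinct elements of $[n]$. The vector $x(w,\mathbf s)$ equals $w_j$ at position $s_j$ and is zero elsewhere. The estimator sees $\Phi\in\mathbb R^{m_n\times n}$ and
$$Y=\Phi\,x(w,\mathbf s)+Z,$$
where $Z$ is independent of $\Phi$ and has i.i.d. $\mathcal N(0,P_Z)$ entries. The matrix entries have variance at most $P_\Phi$, and $\mathsf{SNR}=P_\Phi/P_Z$. The measurement rate is $r=\liminf_n m_n/\log_2n$.

Let $\tau_\ell(w)$ be the energy left after the $\ell$ entries of largest magnitude are removed. Put $r_0(w)=0$ and, for $\lambda\in[k]$,
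$$r_\lambda(w)=\max_{1\le i\le\lambda}\ 2i\Big/\log_2\frac{1+\mathsf{SNR}\,\tau_{\lambda-i}(w)}{1+\mathsf{SNR}\,\tau_\lambda(w)}.\tag{1}$$
The tradeoff of [1, Proposition 3], with its parameter $\gamma$ chosen optimally for $w$, is
$$r_{\rm G}(w,D)=\min\{r_\lambda(w):0\le\lambda\le k,\ \tau_\lambda(w)\le D\}.$$
This formula is all that we use from [1].

If the amplitudes are known exactly, arithmetic coincidences among them can be exploited, as in lattice interference alignment [13].

**Example 1.** Let $w=(3/2,1,\dots,1)$, $P_\Phi=1$, and $P_Z=10^{-2}$. Every $r_\lambda(w)$ with $\lambda\ge1$ is at least of order $k/\log k$. With uniform $\pm1$ entries, however,
$$Y_i-(k-1)\equiv\tfrac32\Phi_{i,s_1}+Z_i\pmod 2.$$
Column $s_1$ is seen through an almost noiseless binary channel, so $r=2$ suffices to find it. ♦

This scheme relies on $k-1$ amplitudes being almost exactly equal. We are interested in gains that survive a small perturbation of the signal.

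### B. Problem Formulation

**Definition 1** (Product ensemble). A sequence of random matrices is a *product ensemble* if the entries of each matrix are independent, have variance at most $P_\Phi$, and are identically distributed within each row. The distributions may depend on the row, on $n$, and on the signal class. ♦

This includes all i.i.d. ensembles that meet the variance constraint, whether continuous, discrete, or sparse.

**Definition 2** (Achievability). A *profile* is a vector $v$ with $v_1\ge\dots\ge v_k>0$. For $0<\epsilon\le1$, let
$$\mathcal W_\epsilon(v)=\{w:\ v_j\le|w_j|\le(1+\epsilon)v_j\text{ for all }j\}.$$
A pair $(r,D)$ is *achievable on* $\mathcal W_\epsilon(v)$ if some product ensemble of rate $r$ and some sequence of estimators satisfy
$$\limsup_{n\to\infty}\ \sup_{w\in\mathcal W_\epsilon(v)}\ \max_{\mathbf s}\ \mathbb E\|x(w,\mathbf s)-\hat X\|^2\le D.\quad♦$$

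For $k\ge2$ and $P\ge4$, define
$$\Lambda=\Lambda(k,P)=\log_2\min\{k,\log_2P\}\ge1.$$

## III. MAIN RESULTS

### A. A Converse for All Product Ensembles

**Proposition 1.** For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. Let $v$ be a profile of length at most $k$ with $\mathsf{SNR}\|v\|^2\le P$. If a product ensemble achieves $(r,D)$ on $\mathcal W_\epsilon(v)$, then
$$r\ \ge\ \frac{r_{\rm G}\big(w,(1+\epsilon)^3D\big)}{C_\epsilon\,\Lambda(k,P)}\qquad\text{for every }w\in\mathcal W_\epsilon(v).$$

*Proof:* See Appendix C, which uses Appendices A and B.

**Remark 1.** The gain is $O_\epsilon(\log k)$ however large the SNR is. It is also $O_\epsilon(\log\log P)$ however many non-zero entries there are. ♦

The logarithm counts dyadic scales. Informally, if Gaussian matrices detect nothing at $\rho$ nats per measurement, then the $s$th amplitude is not much below $e^{-\rho s}$ times the first. For generic amplitudes, the entries with ranks in $[s,2s)$ can then be exchanged for copies of weaker ones at an entropy cost $O(\rho s)$. Hence the information per entry on $[s,2s)$ exceeds that on $[2s,4s)$ by only $O(\rho)$. There are $O(\Lambda)$ relevant scales.

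### B. An Ensemble That Attains the Bound

**Proposition 2.** Let $L\ge6$ and $k=2^L-1$. There are powers $P_\Phi,P_Z$ and a profile $v$ of length $k$, with $\mathsf{SNR}\|v\|^2\le2^{7k^3}$, such that the following hold.

1. An i.i.d. ensemble with a fixed, zero-mean, finitely supported entry distribution achieves, on $\mathcal W_1(v)$,
$$r=\frac1{(L-2)k^2},\qquad D=2^{-5k^2}\|v\|^2.$$
2. For every $w\in\mathcal W_1(v)$ and $\lambda\ge1$, we have $r_\lambda(w)\ge1/(3k^2+3)$. Moreover, suppose the entries are i.i.d. $\mathcal N(0,P_\Phi)$ and $m_n\le r'\log_2n$ with $r'<1/(3k^2+3)$. Then every estimator, even one that knows $w$, has MSE at least $\|w\|^2-o(1)$ on average over $\mathbf s$.

*Proof:* See Appendix D.

The ratio of the two rates is at least $\frac13\log_2(k+1)-1$. Between them, Gaussian matrices asymptotically do no better than the estimate $\hat x=0$, while the new ensemble recovers almost all of the energy. The signs are unknown, and each magnitude is known only within a factor of two.

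### C. The Largest Gain

Let $\Gamma_\epsilon(k,P)$ be the supremum of $r_{\rm G}(w,(1+\epsilon)^3D)/r$ over all powers, profiles, vectors $w$, and achievable pairs with $r>0$ that are allowed in Proposition 1.

**Corollary 1.** For $0<\epsilon\le1$, $k\ge2$, and $P\ge4$,
$$\tfrac19\Lambda(k,P)-3\ \le\ \Gamma_\epsilon(k,P)\ \le\ C_\epsilon\Lambda(k,P).$$

*Proof:* The upper bound is Proposition 1. The lower bound is trivial if $\Lambda<21$. Otherwise, apply Proposition 2 with $L=\lfloor\Lambda/3\rfloor-1$. This is allowed because $7\cdot8^L\le\min\{k,\log_2P\}$ and $\mathcal W_\epsilon(v)\subseteq\mathcal W_1(v)$. Since $8D<\|w\|^2$, the gain is at least $(L-3)/3\ge\Lambda/9-3$. ∎

## IV. SUMMARY AND CONCLUDING REMARKS

For product ensembles and amplitudes known to a fixed relative precision, the largest improvement of the tradeoff in [1] has order $\log\min\{k,\log P\}$. The improvement is unbounded. However, a large gain $G$ requires a sparsity exponential in $G$ and an SNR doubly exponential in $G$.

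We have not optimized the constants, and we do not know whether Proposition 1 holds for arbitrary matrices. Our approach would need a version of Lemma 2 for vector-valued summands with the same gains in every coordinate. Such a statement resembles the sum-difference problems related to the Kakeya conjecture [14].

## APPENDIX A: UNDETECTABLE ENTRIES

In Appendices A–C we rescale so that $P_\Phi=P_Z=1$. In scalar expressions, $Z$ is standard normal. We repeatedly use the following consequence of data processing (see [15]). If $A,B,N$ are independent with finite variance and $N$ has $Z$ as an independent summand, then
$$0\le h(A+B+N)-h(B+N)\le h(A+N)-h(N).\tag{2}$$
For a product ensemble and a fixed $n$, define
$$F_w(\mathcal U)=\frac1m\sum_{i=1}^m h\Big(\sum_{j\in\mathcal U}w_j\Phi_{i,j}+Z_i\Big).$$
By (2), $F_w$ is increasing and submodular.

**Lemma 1.** Fix $k$, $A<\infty$, and $\kappa<1$. Let $m\le A\ln n$ and $\|w\|^2\le A$. Suppose that
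$$m\,[F_w(\mathcal U)-F_w(\mathcal U\setminus\mathcal V)]\le\kappa|\mathcal V|\ln n\quad\text{for all }\mathcal V\subseteq\mathcal U.$$
For uniformly random positions, every estimator has MSE at least $\|w_{\mathcal U}\|^2-o(1)$, even if it knows $w$. The term $o(1)$ depends only on $n,k,A,\kappa$.

*Proof:* Reveal the positions of the entries outside $\mathcal U$, subtract their contribution, and delete their columns. Let $d=|\mathcal U|$. The remaining tuple $\mathbf S$ is uniform on a set $\mathcal T$ with $|\mathcal T|\ge(n/2)^d$ for large $n$.

Let $\mathbf S'$ be a conditionally independent draw from the posterior. The minimum MSE equals
$$\|w_{\mathcal U}\|^2-\mathbb E\langle x(w_{\mathcal U},\mathbf S),x(w_{\mathcal U},\mathbf S')\rangle.$$
It thus suffices to show that $\mathbf S$ and $\mathbf S'$ share a column with probability $o(1)$.

Let $L_{\mathbf s}$ be the Gaussian likelihood of a candidate $\mathbf s$. Let $p_{\mathcal V}$ be the conditional density of the observation given $\mathbf S$ and the columns $S_j$, $j\in\mathcal V$. Both are evaluated at $Y$. Put $\eta=(1-\kappa)/5$. With probability $1-o(1)$, the following hold for all $\mathcal V\subseteq\mathcal U$.

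(a) $|\ln p_{\mathcal V}+mF_w(\mathcal U\setminus\mathcal V)|\le\eta\ln n$.

Indeed, $-\ln p_{\mathcal V}$ is a sum of $m$ independent terms $-\ln q(T)$, where $T$ has density $q\le1$ and variance at most $1+A$. Splitting on whether $|T-\mathbb ET|>e^{t/3}$ gives $\Pr(-\ln q(T)>t)\le(A+3)e^{-2t/3}$. The terms therefore have bounded variance, and Chebyshev's inequality applies.

(b) $|\mathcal T|^{-1}\sum_{\mathbf s}L_{\mathbf s}\ge n^{-\eta}p_\emptyset$.

The left side is the density of $Y$ given $\Phi$, and $p_\emptyset$ is a fixed probability density. So (b) fails with probability at most $n^{-\eta}$.

(c) The sum of $L_{\mathbf s}$ over candidates of type $\mathcal V$ is at most $n^{d-|\mathcal V|+\eta}p_{\mathcal V}$. Here the *type* of $\mathbf s$ is the set of $j$ such that $S_j$ occurs anywhere in $\mathbf s$.

Given $\mathbf S$ and the columns of such a candidate, $Y$ has density $p_{\mathcal V}$. Hence $\mathbb E[L_{\mathbf s}/p_{\mathcal V}\mid\mathbf S]=1$. There are at most $d!\,n^{d-|\mathcal V|}$ such candidates, and Markov's inequality gives (c).

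On these events, each non-empty type has posterior probability at most $2^dn^{-(1-\kappa)|\mathcal V|+4\eta}\le2^dn^{-\eta}$. ∎

## APPENDIX B: TWO ENTROPY INEQUALITIES

Put $\delta=\sqrt{1+\epsilon}-1$. *Gains* are independent random variables, uniform on $[1,1+\delta]$. Entropies are always computed with the gains fixed, and $\mathbb E_g$ averages over them.

### A. Generic Gains Nearly Maximize Entropy

**Lemma 2.** Let $A\in\mathbb R^J$ be a random vector with finite second moments, independent of $Z$. Put $\mathsf h(t)=h(t\cdot A+Z)$ and $\sigma_t^2=\operatorname{Var}(t\cdot A+Z)$. There is a number $G$ such that
$$\mathsf h(t)\le G+\ln\big(12cJ(1+\ln\sigma_t)\big)\quad\text{whenever }c\ge\max\{1,\|t\|_\infty\},\tag{3}$$
and, for a vector $g$ of gains,
$$\mathbb E_g\,e^{G-\mathsf h(g)}\le2/\delta.\tag{4}$$

*Proof:* Primes denote independent copies. Define
$$u(x)=\frac1{1+|x|},\qquad \kappa(a)=\mathbb E\,u(\|a-A'\|_\infty),\qquad G=-\mathbb E\ln\kappa(A).$$
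Jensen's inequality shows that $G$ is finite. Let $q_t$ be the density of $t\cdot A+Z$, and let $\varphi$ be the standard normal density.

For any vector $\Delta$ and real $z$, integration over the gain of a largest coordinate of $\Delta$ gives
$$\mathbb E_g\varphi(g\cdot\Delta+z)\le\min\Big\{1,\frac1{\delta\|\Delta\|_\infty}\Big\}\le\frac2\delta\,u(\|\Delta\|_\infty).$$
Thus $\mathbb E_g\,q_g(g\cdot a+z)\le2\kappa(a)/\delta$. Jensen's inequality gives $e^{G-\mathsf h(g)}\le\mathbb E[q_g(g\cdot A+Z)/\kappa(A)]$, and (4) follows.

For (3), put $Y=t\cdot A+Z$. We have $u(\|\Delta\|_\infty)\le cJ\,u(t\cdot\Delta)$. Also,
$$\mathbb E_{Z'}u(x+Z-Z')\ge\frac1{2+|x|+|Z|}\ge\frac{u(x)}{2+|Z|}.$$
Therefore $\kappa(A)\le cJ(2+|Z|)(q_t*u)(Y)$.

Let $\bar u(y)=u((y-\mathbb EY)/\sigma_t)$. Since $\mathbb E\ln(2+|Z|)\le\ln3$ and $-\mathbb E\ln\bar u(Y)\le\ln2$,
$$\mathsf h(t)-G\le\ln(6cJ)+\mathbb E\ln\frac{(q_t*u)(Y)\,\bar u(Y)}{q_t(Y)}\le\ln(6cJ)+\ln\int(q_t*u)\,\bar u.$$
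By the Hardy–Littlewood rearrangement inequality, the integral is at most $\int u(y)u(y/\sigma_t)\,dy\le2(1+\ln\sigma_t)$. ∎

### B. Many Small Entries Mask a Few Larger Ones

**Lemma 3.** Let all $X_i,X_j'$ be independent copies of a variable $X$ with finite variance. Let $T=\sum_ib_iX_i$ be a finite sum, and put $\alpha^2=\sum_ib_i^2$. Let $T_1,\dots,T_M$ be further independent copies of $T$, and set
$$N=\sum_{p=1}^Mg_pT_p+Z,\qquad B=\alpha\sum_{j=1}^st_jX'_j,$$
where $|t_j|\le2$ and $s\le M$. If $\frac12\ln(1+8M\operatorname{Var}T)\le H$, then
$$\mathbb E_g[h(B+N)-h(N)]\le2+CH\sqrt{sH/M}.$$

*Proof:* Fix $g_1,\dots,g_M$, and let $q$ be the density of $N$. For $W$ independent of $N$, with characteristic function $\chi_W$, define
$$d(W)=\mathbb E\big\|\sqrt{q(\cdot-W)}-\sqrt{q(\cdot-W')}\big\|_2^2=2\int(1-|\chi_W|^2)\,d\nu.$$
The equality is Plancherel's theorem, and $\nu$ is a probability measure that depends only on $q$.

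The quantity $d(W)$ is twice a variance in $L^2$. It is therefore at most twice the mean squared distance to the square root of the density of $W+N$. Squared Hellinger distance is at most relative entropy, so
$$d(W)\le2[h(W+N)-h(N)].\tag{5}$$

We next prove a reverse bound,
$$h(B+N)-h(N)\le2+H\sqrt{d(B)}.\tag{6}$$
Total variation is convex and is bounded by the Hellinger distance. So for some $b$, the densities $q_1$ of $B+N$ and $q_2$ of $b+N$ are at total variation distance $\eta\le\sqrt{d(B)}$. We may assume $\eta>0$.

Write $q_i=(1-\eta)q_0+\eta q_i'$ with probability densities $q_0,q_1',q_2'$. Then $q_1'$ has variance at most $e^{2H}/\eta$, and $q_2'\le1/(\eta\sqrt{2\pi})$. The standard bounds on the entropy of a mixture give
$$h(q_1)-h(q_2)\le\ln2+\eta[h(q_1')-h(q_2')]\le\ln2+\eta\Big(H+\frac12+\frac32\ln\frac1\eta\Big).$$
This is at most $2+\eta H$, which proves (6).

Now let $\psi=1-|\chi_X|^2$, so that $\psi(\xi)=\mathbb E[1-\cos\xi(X-X')]$. Let $\Psi(\xi)=\mathbb E\min\{1,\xi^2(X-X')^2\}$. For $|t|\le2$ and a fresh gain $g_0$,
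$$\psi(t\xi)\le2\Psi(\xi),\qquad\mathbb E_{g_0}\psi(g_0\xi)\ge\Psi(\xi)/C.$$
The second bound holds because $\mathbb E(1-\cos g_0x)/\min\{1,x^2\}$ is continuous and positive for $x\ne0$, with positive limits at zero and infinity.

Put $\Sigma=\sum_i\psi(g_0b_i\xi)$ and $\bar\Sigma=\sum_i\Psi(b_i\xi)$. Then $\Sigma\le2\bar\Sigma$ and $\bar\Sigma\ge\Psi(\alpha\xi)$. If $\bar\Sigma>0$, concavity of $1-e^{-x}$ and $\Psi\le1$ give
$$\mathbb E_{g_0}[1-|\chi_T(g_0\xi)|^2]\ge\mathbb E_{g_0}[1-e^{-\Sigma}]\ge\frac{\mathbb E_{g_0}\Sigma}{2\bar\Sigma}(1-e^{-2\bar\Sigma})\ge\frac{\Psi(\alpha\xi)}C.$$
The resulting bound is trivial if $\bar\Sigma=0$.

On the other hand, $1-|\chi_B(\xi)|^2\le2s\Psi(\alpha\xi)$. Integrating against $\nu$ and using (5), we obtain
$$d(B)\le Cs\,\mathbb E_{g_0}[h(g_0T+N)-h(N)].$$
Finally, average over $g_1,\dots,g_M$. By (2), the $M+1$ successive mean entropy increments from adding copies of $g_0T$ to $Z$ are non-increasing. Their sum is at most $H$. Hence $\mathbb E_g\,d(B)\le CsH/M$, and (6) completes the proof. ∎

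## APPENDIX C: PROOF OF PROPOSITION 1

### A. Finding a Hard Vector

**Lemma 4.** Let $v$ be a profile of length at most $k$, and write $\tau_\ell=\tau_\ell(v)$. Suppose that $\tau_0\le P$ and that, for some $\rho>0$,
$$1+\tau_\ell\ge(1+\tau_0)e^{-2\rho\ell}\quad\text{for all }\ell.\tag{7}$$
For every product ensemble and every $n$, there are $w\in\mathcal W_\epsilon(v)$ and a set $\mathcal U$ such that $\|v_{\mathcal U}\|^2\ge\tau_0/(1+\epsilon)$ and
$$F_w(\mathcal U)-F_w(\mathcal U\setminus\mathcal V)\le C_1\rho\Lambda|\mathcal V|\quad\text{for all }\mathcal V\subseteq\mathcal U.\tag{8}$$
The constant $C_1$ depends only on $\epsilon$.

*Proof:* By (7), $v_1^2\le2\rho(1+\tau_0)$. If $\tau_0\le1$, take $w=v$ and let $\mathcal U$ contain all indices. By (2), the left side of (8) is at most $\|v_{\mathcal V}\|^2/2\le2\rho|\mathcal V|$.

From now on, $\tau_0>1$, so $v_1^2\le4\rho\tau_0$. Set
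$$H=\Big\lceil1+\tfrac12\ln(1+16\tau_0)\Big\rceil,\qquad M=H^4,\qquad K=\Big\lceil\frac{\epsilon^2}{32\rho}\Big\rceil,$$
$$\beta=\rho K,\qquad\omega=\beta\Lambda,\qquad a_{\min}^2=\frac{\epsilon^2}{8MK}.$$
Then $\beta\ge\max\{\rho,\epsilon^2/32\}$, $(K-1)v_1^2\le\epsilon^2\tau_0/8$, and $Kv_1^2\le2\tau_0$.

**Step 1: Blocks.** Round each $v_j$ up to a value $u_j$ in the grid $\{v_1(1+\delta)^{-i}:i\ge0\}$. We call the grid values *levels*. The squares of the levels not exceeding $a$ sum to at most $2a^2/\epsilon$. For $a\le v_1$, at most $1+(4/\epsilon)\ln(v_1/a)$ levels are at least $a$.

Write the number of indices at a level as $MKq+Kq'+q''$, with $0\le q'<M$ and $0\le q''<K$. Distribute these indices as follows.

- Give $Kq$ of them to each of $M$ *groups*. The same $M$ groups are used for all levels.
- Form $q'$ *units* of $K$ indices each.
- Discard the remaining $q''$.

Also discard all units at levels below $a_{\min}$. The retained units and the non-empty groups are called *blocks*. Let $\mathcal B$ be the set of blocks and $\mathcal U$ their union. The discarded energy is at most
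$$\frac2\epsilon\big[(K-1)v_1^2+MKa_{\min}^2\big]\le\frac{\epsilon\tau_0}2.$$
Thus $\|v_{\mathcal U}\|^2\ge\tau_0/(1+\epsilon)$.

Since $v_1^2/a_{\min}^2\le16M\tau_0/\epsilon^2$, we have $|\mathcal B|\le\min\{k,CH^5\}$. Moreover, $H\le C\log_2P$, and (7) at the last index gives $H\le C(1+\rho k)$. Consequently,
$$\ln(2|\mathcal B|)\le C\Lambda\le C\omega,\qquad\ln H\le C\omega.\tag{9}$$

Let $a_1\ge\dots\ge a_J$ be the levels of the retained units. All groups have the same composition. Write the sum of $u_j^2$ over one group as $K\alpha^2$, with $\alpha=0$ if the groups are empty. Put $a_*=\max\{\alpha,a_{\min}\}$.

**Step 2: The levels decay slowly.** Let $j(a)$ count the retained units with level above $a$. We claim that
$$\ln(v_1/a)\le2\beta j(a)+C\omega\quad\text{for all }a\ge a_*.\tag{10}$$
Assume that $x=\ln(v_1/a)>0$. Let $\ell$ count the indices with $u_j>a$; these are the first $\ell$ indices. None lies in a group, since the levels in a group are at most $\alpha$. None lies in a discarded unit. Hence
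$$\ell\le Kj(a)+(K-1)(1+4x/\epsilon),$$
and so $2\rho\ell\le2\beta j(a)+1+x$.

Each level has fewer than $MK$ indices outside the groups. Therefore
$$1+\tau_\ell\le1+MK\alpha^2+\frac{2MKa^2}\epsilon\le\frac{11MKa^2}{\epsilon^2}\le\frac{22M\tau_0}{\epsilon^2}e^{-2x}.$$
With (7), this gives $2x\le2\rho\ell+\ln(22M/\epsilon^2)$, which proves (10).

**Step 3: Comparing lists of levels.** In a given row, let $X$ be the sum of $K$ independent entries. With the rounded amplitudes, unit $j$ contributes $a_jX_j$, where the $X_j$ are independent copies of $X$. The groups contribute variables $T_1,\dots,T_M$ of the form in Lemma 3, with $M\operatorname{Var}T\le\|u\|^2\le2\tau_0$.

For any list $\mathbf b$ of positive numbers, let $f(\mathbf b)$ be the row average of
$$\mathbb E_g\,h\Big(\sum_jg_jb_jX_j+\sum_{p=1}^Mg_p'T_p+Z\Big),$$
where all gains are independent.

Suppose that $\mathbf b$ and $\mathbf b'$ have the same length, at most $J$, and that $\|\mathbf b'\|^2\le\sum_ja_j^2$. If $c\ge1$ and $b_j'\le cb_j$ for all $j$, then
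$$f(\mathbf b')\le f(\mathbf b)+\ln c+C\omega.\tag{11}$$
To see this, apply Lemma 2 to the vector formed by the $b_jX_j$ and the contributions of the non-empty groups. On the left of (11), the coefficients are at most $2c$ and the variance is at most $1+4\tau_0$. So (3) bounds the entropy by $G+\ln(24c|\mathcal B|H)$. On the right, (4) and Jensen's inequality bound the mean entropy below by $G-\ln(2/\delta)$. Now use (9).

**Step 4: The dyadic recursion.** Let $f_s=f(a_s,\dots,a_J)$, with the empty list when $s>J$. We prove that
$$f_1-f_{s+1}\le C\omega s\quad\text{for all }s\ge1.\tag{12}$$
Let $J_0$ count the units with $a_j\ge a_*$. Let $s_*$ be the smallest number in $\{1,2,4,\dots\}$ such that $s_*\ge H$ or $4s_*>J_0$. By (9), $\log_2s_*\le C\Lambda$.

First we show that
$$f_1-f_{2s}\le C\omega s\quad\text{for }s\ge s_*.\tag{13}$$
If $s\ge H$, this follows from $f_1-f_{2s}\le H$. Otherwise $4s>J_0$, and (10) gives $\ln(v_1/a_*)\le8\beta s+C\omega$. Put $s'=\min\{2s-1,J\}\le2H$. By (2) and (11),
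$$f_1-f_{2s}\le f(a_1,\dots,a_{s'})-f(\emptyset)\le f(a_*,\dots,a_*)-f(\emptyset)+8\beta s+C\omega,$$
where $a_*$ is repeated $s'$ times. If $a_*=a_{\min}$, the last difference is at most $\frac12\ln(1+2s'Ka_{\min}^2)\le1$. If $a_*=\alpha$, Lemma 3 bounds it by $2+CH\sqrt{2H^2/M}\le C$. This proves (13).

Next let $s<s_*$ be a power of two, so that $4s\le J_0$. Let $\mathbf b=(a_{3s},\dots,a_{4s-1})$. By (10) and (11),
$$f_s\le f(\mathbf b,a_{2s},\dots,a_J)+8\beta s+C\omega.$$
We bound $\Delta=f(\mathbf b,a_{2s},\dots,a_J)-f_{2s}$ in two ways. By (2), followed by (11) with $c=1$,
$$\Delta\le f(\mathbf b,a_{3s},\dots,a_J)-f_{3s}\le f_{2s}-f_{3s}+C\omega.$$
By (2) alone,
$$\Delta\le f(\mathbf b,a_{4s},\dots,a_J)-f_{4s}=f_{3s}-f_{4s}.$$
Average these two bounds, and write $d_s=(f_s-f_{2s})/s$. We obtain
$$d_s\le d_{2s}+8\beta+C\omega/s.$$
Iterating up to $s_*$ and using (13) gives $d_s\le C\omega+8\beta\log_2s_*\le C\omega$ for every power of two $s$. Summing over dyadic intervals proves (12).

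**Step 5: Fixing the gains.** Give each block its own gain, and let $w_j$ be $u_j$ times the gain of its block. For discarded indices, put $w_j=v_j$. Then $w\in\mathcal W_\epsilon(v)$. We identify a set of blocks with its union and write $\bar F=\mathbb E_gF_w$.

Let a non-empty set $\mathcal D\subseteq\mathcal B$ consist of $s$ units and $t$ groups. After the $s$ units are removed, the remaining list of levels dominates $(a_{s+1},\dots,a_J)$. By (11) and (12), this removal lowers $\bar F$ by at most $C\omega(s+1)$.

With the remaining units fixed, $\bar F$ is concave in the number of groups, by (2). Its total increase is at most $H$. Removing $t$ groups therefore costs at most $tH/M$. Altogether,
$$\bar F(\mathcal B)-\bar F(\mathcal B\setminus\mathcal D)\le C\omega|\mathcal D|.$$

Now apply Lemma 2 to the contributions of any set $\mathcal A$ of blocks. By convexity, (4) remains valid when $G$ and $\mathsf h$ are averaged over the rows. Together with (3) and (9), this gives $F_w(\mathcal A)\le\bar F(\mathcal A)+C\omega$ for all gains, and
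$$\Pr\big(F_w(\mathcal A)<\bar F(\mathcal A)-C\omega-y\big)\le e^{-y}.$$
Take $\mathcal A=\mathcal B\setminus\mathcal D$ and $y=|\mathcal D|\ln(2|\mathcal B|)$. Summed over all non-empty $\mathcal D$, the failure probabilities are at most $e^{1/2}-1<1$. Hence some choice of gains satisfies
$$F_w(\mathcal B)-F_w(\mathcal B\setminus\mathcal D)\le\theta K|\mathcal D|\quad\text{for all }\mathcal D\subseteq\mathcal B,\tag{14}$$
where $\theta=C_1\omega/K=C_1\rho\Lambda$. Fix this choice.

**Step 6: From blocks to arbitrary subsets.** The function $F_w(\mathcal A)-\theta|\mathcal A|$ on index sets $\mathcal A\subseteq\mathcal U$ is submodular. Its minimizers are closed under union, so there is a unique largest one, $\mathcal A^*$. Since the entries of a row are i.i.d., $\mathcal A^*$ is invariant under the permutations of $\mathcal U$ that preserve $w$.

Each value of $w$ that occurs in a block occurs there at least $K$ times. Thus, if $\mathcal D$ is the set of blocks that meet $\mathcal U\setminus\mathcal A^*$, then $|\mathcal U\setminus\mathcal A^*|\ge K|\mathcal D|$. Monotonicity and (14) give
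$$F_w(\mathcal U)-F_w(\mathcal A^*)\le\theta K|\mathcal D|\le\theta|\mathcal U\setminus\mathcal A^*|.$$
So $\mathcal U$ is itself a minimizer, which is (8). ∎

### B. Completion of the Proof

Fix $w^0\in\mathcal W_\epsilon(v)$ and $r'>r$, and put $\rho=\ln2/(8C_1\Lambda r')$. Choose an index set $\mathcal A$ that minimizes
$$\tfrac12\ln(1+\|w^0_{\mathcal A}\|^2)-\rho|\mathcal A|.$$
Its complement consists of $\lambda$ entries of largest magnitude, for some $\lambda\ge0$. Comparing $\mathcal A$ with its supersets and using (1) gives
$$r_\lambda(w^0)\le\frac{\ln2}\rho=8C_1\Lambda r'.$$
It remains to show that $\tau_\lambda(w^0)\le(1+\epsilon)^3D$. This is trivial if $\mathcal A$ is empty.

Otherwise, comparing $\mathcal A$ with its subsets gives
$$\ln\Big(1+\frac{\|w^0_{\mathcal V}\|^2}{1+\|w^0_{\mathcal A\setminus\mathcal V}\|^2}\Big)\le2\rho|\mathcal V|\quad\text{for all }\mathcal V\subseteq\mathcal A.$$
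Replacing $w^0$ by $v$ multiplies the fraction by at most four, and $\ln(1+4x)\le4\ln(1+x)$. Therefore $v_{\mathcal A}$ satisfies (7) with $4\rho$ in place of $\rho$.

For infinitely many $n$ we have $m_n\le r'\log_2n$, and hence $4C_1\rho\Lambda m_n\le\frac12\ln n$. For each such $n$, apply Lemma 4 to $v_{\mathcal A}$, and set $w_j=v_j$ outside $\mathcal A$. Lemma 1 with $\kappa=1/2$ then gives
$$D\ge\frac{\|v_{\mathcal A}\|^2}{1+\epsilon}\ge\frac{\tau_\lambda(w^0)}{(1+\epsilon)^3}.$$
Letting $r'\downarrow r$ proves Proposition 1 with $C_\epsilon=8C_1$. ∎

## APPENDIX D: PROOF OF PROPOSITION 2

Put $N=2^k$, $Q=N^k=2^{k^2}$, $B=Q^3$, and $\ell(j)=\lfloor\log_2j\rfloor$. Take
$$v_j=B^{-2^{\ell(j)}},\qquad P_Z=1,\qquad P_\Phi=4B^{2k+2}.$$
Then $\mathsf{SNR}\|v\|^2\le8B^{2k}\le2^{7k^3}$.

### A. The Gaussian Ensemble

Let $w\in\mathcal W_1(v)$, and let $\mathcal V\subseteq[k]$ have size $s\ge1$. If $s<k$, the complement of $\mathcal V$ contains an entry of magnitude at least $v_{s+1}\ge B^{-(s+1)}$. Thus $1+P_\Phi\|w_{[k]\setminus\mathcal V}\|^2\ge B^{2(k-s)}$, and this also holds for $s=k$. Since $1+P_\Phi\|w\|^2\le33B^{2k}$,
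$$\frac12\log_2\frac{1+P_\Phi\|w\|^2}{1+P_\Phi\|w_{[k]\setminus\mathcal V}\|^2}\le(3k^2+3)s.$$
Part 2 follows from (1) with $i=\lambda$ and from Lemma 1 with $\mathcal U=[k]$.

### B. The Entry Distribution

Draw independent variables $\xi(a,p,u)$, uniform on $[-1,1]$, for $a\in[N]$, $p\in[L]$, and $u\in[Q]$. We call $\xi(a,\cdot,\cdot)$ the $a$th *dictionary*. A *symbol* consists of a uniform label $a$ and independent uniform digits $u_1,\dots,u_L$. Its value is
$$X=\sum_{p=1}^LB^{2^p}\xi(a,p,u_p).$$
Almost surely the $NQ^L$ values are distinct, and $|X|\le2B^{k+1}$. Once the dictionaries are fixed, the matrix entries will be i.i.d. copies of $X-\mathbb EX$. Their variance is at most $P_\Phi$.

Consider $k$ independent symbols, with labels $\mathbf a=(a_j)$ and digits $u_{j,p}$. In $\sum_jw_jX_j$, the term $(j,p)$ has a coefficient of magnitude in $[B^e,2B^e]$, where $e=2^p-2^{\ell(j)}$. Call the term *visible* if $p>\ell(j)$. All $L$ terms with $j=1$ are visible. The invisible terms sum to at most $4k$ in absolute value.

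Let $\Sigma_w(\mathbf a,\mathbf u)$ be the sum of the visible terms, where $\mathbf u$ lists their digits. Call $(\mathbf a,\mathbf u)$ *ambiguous for $w$* if some $\mathbf u'\ne\mathbf u$ satisfies
$$|\Sigma_w(\mathbf a,\mathbf u)-\Sigma_w(\mathbf a,\mathbf u')|\le10k.\tag{15}$$

A visible exponent $e=2^p-2^\ell$ lies in $[2^{p-1},2^p)$. The number of visible terms with exponent at most $e$ is therefore
$$\sum_{p'=1}^{p-1}(2^{p'}-1)+(2^p-2^\ell)=2^p-p-1+e\le3e-2.$$

Fix $w$, $\mathbf u$, and distinct labels. At most $Q^{3e-2}$ competitors $\mathbf u'$ have $e$ as the largest exponent at which they differ from $\mathbf u$. For each of them, the difference in (15) contains a uniform variable that occurs only once and has a coefficient of magnitude at least $B^e$. So (15) has probability at most $10kQ^{-3e}$ over the dictionaries.

There are at most $k$ visible exponents, and two labels coincide with probability at most $k^2/N$. The expected fraction of ambiguous pairs is thus at most
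$$k^2/N+10k^2Q^{-2}\le1/(4L).$$

We now make this uniform in $w$. Choose a net $\mathcal G\subset\mathcal W_1(v)$ that approximates every coordinate within $1/(4kB^{k+1})$. It needs at most $B^{k+1}$ values per coordinate, so $\ln|\mathcal G|\le3k^4$.

Changing one dictionary changes the ambiguous fraction by at most $k/N$. By McDiarmid's bounded differences inequality, for a given $w$ this fraction exceeds $1/(2L)$ with probability at most $\exp(-N/(8L^2k^2))$. For $L\ge6$ we have $2^k>24L^2k^6$. We can therefore fix dictionaries for which the fraction is at most $1/(2L)$ at every point of $\mathcal G$.

### C. The Estimator

For $w'\in\mathcal G$ and a measurement $y$, form a list $\mathcal L_{w'}(y)$ as follows. For each $\mathbf a\in[N]^k$, choose $\mathbf u$ to minimize
$$\Big|y+\mathbb EX\sum_jw_j'-\Sigma_{w'}(\mathbf a,\mathbf u)\Big|,$$
and list the centered value of the resulting first symbol. The list has at most $N^k=Q$ elements.

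A column *passes* if, for some $w'\in\mathcal G$, its $i$th entry lies in $\mathcal L_{w'}(Y_i)$ for at least $(1-1/L)m$ rows $i$. Take $m=\lceil\log_2n/((L-2)k^2)\rceil$.

Let $w'$ approximate the true vector $w$. Replacing $w$ by $w'$ changes each measurement by at most one. If $|Z_i|\le k-1$, the total deviation from the true visible sum is at most $5k$. If, in addition, the symbols in row $i$ are not ambiguous for $w'$, the list contains $\Phi_{i,s_1}$. Each row thus succeeds with probability at least $1-3/(4L)$. By Hoeffding's inequality, column $s_1$ fails to pass with probability at most $e^{-m/(8L^2)}$.

A column outside the support is independent of $Y$. Each of its entries lies in a given list with probability at most $Q^{1-L}$. The probability that any such column passes is at most
$$n|\mathcal G|\,2^mQ^{-(L-1)(1-1/L)m}\le|\mathcal G|\,2^{-m(k^2/L-1)}\to0.$$

If more than $k$ columns pass, output zero. Otherwise, estimate the coefficient of each passing column $t$ by $\langle Y,\Phi_t\rangle/(m\operatorname{Var}X)$, clipped to $[-1,1]$, and set all other coefficients to zero. For each of the $k$ true columns, this statistic has MSE $O(1/m)$, uniformly in $w$.

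With probability $1-o(1)$, column $s_1$ passes and no column outside the support does. On this event, the squared error is at most $\sum_{j\ge2}w_j^2$ plus the squared errors of the $k$ statistics. Off this event, it is at most $4k$. Uniformly in $w$ and $\mathbf s$, the MSE is therefore at most
$$4kB^{-4}+o(1)\le2^{-5k^2}\|v\|^2+o(1).$$
This proves Part 1. ∎
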